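# SIMULTANEOUS SHADOW PRICES AND CIRCULAR FAMILIES OF PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a value function is merely Lipschitz, a shadow price for a set of perturbations need not restrict to a shadow price for a subset of them. We ask which families of subsets can always be priced by a single vector. For finitely many perturbations it suffices that each overlap component of the incidence matrix have the circular-ones property, and this is also necessary when the perturbations range over spaces of large enough dimension. Finitely many subspaces of $R^n$, taken with large multiplicity, can always be priced together exactly when they form such a family in some basis. Consequences are drawn for the multipliers of problems with Lipschitz cost, convex constraints and Lipschitz value, and for infinite-horizon optimal control.

AMS Subject Classification: 49J52, 49K40, 90C31

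Key Words: shadow prices, partial generalized gradients, circular-ones property, infinite horizon

## Introduction

Aubin and Clarke [1] show that the multipliers of certain nonsmooth control problems form a generalized gradient of the value, regarded as a function of four perturbations. They point out [1, §7B] that a component of this vector need not be a generalized gradient of the corresponding partial value function. To price one perturbation alone they run their proof again, and the multiplier so obtained may be a different one. This raises a question: *for which families of groups of perturbations can one multiplier always be a shadow price for every group?*

The answer is combinatorial. It is enough that the groups can be placed around a circle so that those containing any given perturbation form an arc, and it is even enough to do this separately on each "overlap component" (§4). Our main result is that this last condition is also necessary, once the perturbation spaces have large enough dimension (Theorem 2). Thus, for $m\ge3$ infinite-dimensional perturbations, the largest number of groups that can be guaranteed a common price is $2m$, out of $2^m-1$. Passing from groups to arbitrary subspaces, taken with large multiplicity, produces no new examples (Theorem 3). The common price can be taken to be a multiplier at any solution that is stable under perturbation. At an arbitrary solution this can be guaranteed for chains and for nothing else (Theorem 4). The dimension hypothesis cannot be dropped (§9), and we do not classify the families of scalar perturbations.

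For regular functions the question does not arise, since every generalized gradient then restricts to a partial one [3, §2.3]. The closest earlier result we know is that of Bettiol, Frankowska and Vinter [2]. They prove, for state-constrained differential inclusions, that one costate satisfies both the partial sensitivity relation (see Clarke and Vinter [4]) and the full one. That result concerns one nested pair of groups, followed along a trajectory of a nonlinear system, and it neither contains ours nor follows from them. We know of no earlier treatment of general families, or of the obstructions. The circular-ones property is studied by Tucker [12], and the use of overlap components goes back to Fulkerson and Gross [7].

We begin in §§1–3 with the infinite-horizon problem of [1], where the question has a direct economic meaning. The abstract theorems are stated in §4. Section 5 turns them into questions about broken paths, §6 contains the combinatorial core, and §7 a lemma of linear algebra. The proofs are assembled in §8, and §9 works out some small cases.

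We use the following notation. Let $\varphi$ be Lipschitz near $0$ in a Banach space $Y$, and let $V$ be a closed subspace. For $v\in V$ put
$$\varphi_V^\circ(v)=\limsup_{y\to0,\ y\in V,\ \lambda\downarrow0}\ [\varphi(y+\lambda v)-\varphi(y)]/\lambda .$$
This function is sublinear, and the linear functionals below it form the generalized gradient of $\varphi|_V$ at $0$. We say that $\zeta\in Y^*$ **prices** $V$ (for $\varphi$) if
$$\langle\zeta,v\rangle\le\varphi^\circ_V(v)\quad\text{for all }v\in V.$$
Thus $\zeta$ prices $Y$ exactly when $\zeta\in\partial\varphi(0)$. A *chain* is a family of closed subspaces totally ordered by inclusion.

## 1. Deliveries in an infinite-horizon control problem

The problem of [1, §1] is to minimize
$$J(x,u)=\int_0^\infty e^{-\delta t}g(x(t),u(t))\,dt$$
subject to $\dot x=Fx+Gu$, $x(0)=x_0\in R^n$, and $u(t)\in U$ a.e., where $U$ is compact and convex. We keep its hypotheses: $g$ is locally Lipschitz, the elements of $\partial g(x,u)$ have norm at most $c(1+|(x,u)|^r)$ for some $r\ge0$, and
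$$\delta>0,\qquad \delta>(r+1)\lambda(F).$$
Here $\lambda(F)$ is the largest real part of an eigenvalue of $F$.

We perturb the problem by deliveries of stock, announced in advance. Put $\beta=\delta/(r+1)$. Let $Y$ be the Banach space of $R^n$-valued measures $s$ on $[0,\infty)$ with $\|s\|=\int e^{-\beta t}d|s|<\infty$, and let $\alpha(s)$ be the infimum of $J$ when the state is
$$x(t)=e^{Ft}x_0+\int_0^te^{F(t-\tau)}Gu(\tau)\,d\tau+\int_{[0,t]}e^{F(t-\tau)}\,ds(\tau).\tag{1.1}$$
For a Borel set $T$ of dates, $Y(T)$ denotes the subspace of measures carried by $T$.

Let $(\bar x,\bar u)$ solve the unperturbed problem. An *adjoint arc* is a function
$$p(t)=-\int_t^\infty e^{-\delta\tau}e^{F^*(\tau-t)}\zeta_1(\tau)\,d\tau ,\tag{1.2}$$
where $(\zeta_1,\zeta_2)$ is a measurable selection of $\partial g(\bar x,\bar u)$ such that, for almost every $t$,
$$\bar u(t)\ \text{maximizes}\ \langle G^*p(t)-e^{-\delta t}\zeta_2(t),\,\cdot\,\rangle\ \text{over }U.\tag{1.3}$$
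We say that $p$ prices $V$ if the functional $s\mapsto-\int p\cdot ds$ prices $V$ for $\alpha$.

**Theorem 1.** *Under the above hypotheses, $\alpha$ is Lipschitz near $0$.*

*(a) For any chain in $Y$, some adjoint arc prices all its members.*

*(b) Suppose also that the solution is unique and that $g(x,\cdot)$ is strictly convex on $U$ for each $x$. Then for any two chains, some adjoint arc prices all the members of both. Moreover, for each $h>0$, some adjoint arc prices $Y$ and all the spaces $Y([0,\infty)\setminus[t,t+h])$, $t\ge0$.*

**Remarks.** (i) The shadow price relation (1.9) of [1] says that $p$ prices $Y(\{0\})$. By (a), the same arc can be made to price $Y([0,t])$ for every $t$, and $Y$ as well.

(ii) In case (b) it can in addition price $Y([t,\infty))$ for every $t$. Alternatively, any two prescribed dates can be priced together.

## 2. An example

We show that two chains cannot be replaced by three. Take the state $(y,\tau)\in R^3\times R$, starting at $0$, with
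$$\dot y=Ny,\qquad \dot\tau=u,\qquad U=\{1\},$$
where $Ne_3=e_2$, $Ne_2=e_1$, $Ne_1=0$. Let $M$ be the invertible matrix with columns $e^{-jN}e_3=(j^2/2,-j,1)$, $j=1,2,3$. Let $\chi$ be smooth, supported in $(3,4)$, with integral $1$, and put
$$g(y,\tau,u)=\chi(\tau)\,e^{\delta\tau}\operatorname{med}(M^{-1}e^{-\tau N}y),$$
where med is the median of three numbers. All the hypotheses of Theorem 1(b) hold, with $r=1$ and any $\delta>0$.

Deliver amounts $s_1,s_2,s_3$ of the single good $e_3$ at the dates $1,2,3$. For $t\ge3$ we have $y(t)=e^{tN}M(s_1,s_2,s_3)$, so the value is $\operatorname{med}(s_1,s_2,s_3)$. This vanishes on each axis. An arc pricing each of the three deliveries must therefore satisfy $p(j)\cdot e_3=0$ for $j=1,2,3$.

On the other hand, with $\mathbf 1=(1,1,1)$, we have $\operatorname{med}(z+h\mathbf 1)=\operatorname{med}(z)+h$. Hence the $y$-component $\zeta_y$ of any element of $\partial g(0,t,1)$ satisfies $\zeta_y\cdot e^{tN}M\mathbf 1=\chi(t)e^{\delta t}$, and it vanishes for $t\le3$. By (1.2), every adjoint arc has
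$$\big(p(1)+p(2)+p(3)\big)\cdot e_3=-1 .$$
So any two of the deliveries have a common adjoint arc, and the three together do not.

## 3. Proof of Theorem 1

We reduce the theorem to the results of §4.

**STEP 1.** Let $\nu=r+1$ and $d\mu=e^{-\delta t}dt$. The kernel $e^{(F-\beta)t}$ decays exponentially. Multiplying (1.1) by $e^{-\beta t}$ and using Young's inequality, we see that $(u,s)\mapsto x$ is a continuous affine map from $L^\nu(\mu)\times Y$ to $L^\nu(\mu)$.

By [1, Theorem 2], $J$ is Lipschitz on bounded subsets of $L^\nu(\mu)\times L^\nu(\mu)$, and its generalized gradients are represented by measurable selections of $\partial g$. Let $f(u,s)$ be the value of $J$ along (1.1), and let $K$ be the set of admissible controls, which is bounded, closed and convex. Then $\alpha(s)=\inf_Kf(\cdot,s)$ is Lipschitz near $0$. It is the value function of a problem of the form (4.1): minimize $f(u,y)$ over $K\times Y$ subject to $y=s$.

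**STEP 2.** By the chain rule and Fubini's theorem, each $\psi\in\partial f(\bar u,0)$ has the form
$$\langle\psi,(w,y)\rangle=\int_0^\infty(e^{-\delta t}\zeta_2-G^*p)\cdot w\,dt-\int p\cdot dy,$$
with $(\zeta_1,\zeta_2)$ a selection of $\partial g(\bar x,\bar u)$ and $p$ given by (1.2). The multiplier inequality (4.2) then says that $\langle\zeta,y\rangle=-\int p\cdot dy$, and that (1.3) holds in integrated form, hence almost everywhere. So every multiplier comes from an adjoint arc, and (a) follows from Theorem 4(a).

**STEP 3.** Under the hypotheses of (b), we show that the solution is stable in the sense of §4C. Let $s_n\to0$, and let $u_n$ be $\varepsilon_n$-optimal for $s_n$, where $\varepsilon_n\to0$. Then $f(u_n,0)\to\alpha(0)$.

Along a subsequence, $u_n$ converges weak* in $L^\infty$ to some $u\in K$. The unperturbed states converge pointwise to the state $x$ of $u$. They are bounded by $ce^{\omega t}$ for some $\omega<\beta$, so they converge in $L^\nu(\mu)$. Hence $J(x,u_n)\to\alpha(0)$. Since $J(x,\cdot)$ is weakly lower semicontinuous on $K$, the control $u$ is optimal, and $u=\bar u$.

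By lower semicontinuity again, the nonnegative functions
$$\tfrac12g(\bar x,u_n)+\tfrac12g(\bar x,\bar u)-g\big(\bar x,\tfrac12(u_n+\bar u)\big)$$
tend to $0$ in $L^1(\mu)$. Strict convexity and the compactness of $U$ give $u_n\to\bar u$ a.e. along a further subsequence. It follows that the whole sequence converges to $\bar u$ in $L^\nu(\mu)$.

**STEP 4.** By Theorem 4(c), it remains to see that the families in (b), with $Y$ adjoined, are coherent. For two chains this is Proposition 4.1.

For the other family it suffices to treat finitely many windows $[t_j,t_j+h]$, $t_1<\dots<t_k$. They cut $[0,\infty)$ into finitely many atoms $T$, and $Y$ is the product of the spaces $Y(T)$. The windows containing a given atom are consecutive. So the circular order $Y,t_1,\dots,t_k$ makes every row an arc, and Theorem 2(a) applies. Q.E.D.

## 4. The abstract problem

**Definition.** A family of closed subspaces of $Y$ is **coherent** if, for every $\varphi$ Lipschitz near $0$, some $\zeta\in Y^*$ prices all its members.

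Subfamilies of coherent families are coherent. Since $\partial\varphi(0)$ is weak* compact, a family containing $Y$ is coherent as soon as its finite subfamilies are.

**A. Groups of perturbations.** Let $Y=\prod_{i\in I}Y_i$ be a finite product of Banach spaces. Let $\mathcal H$ be a finite family of subsets of $I$, called *groups* (repetitions are allowed). For $S\in\mathcal H$, let $Y_S$ be the subspace where the components outside $S$ vanish. The *rows* of $\mathcal H$ are the distinct nonempty sets among
$$E_i=\{S\in\mathcal H:\ i\in S\},\qquad i\in I .$$
Two rows *overlap* if they meet and neither contains the other. A *component* is a connected component of the overlap graph on the rows. A component is *circular* if the union of its rows can be placed around a circle so that each of its rows is an arc. We call $\mathcal H$ **circular** if all its components are.

**Theorem 2.** *(a) If $\mathcal H$ is circular, then $(Y_S)_{S\in\mathcal H}$ is coherent.*

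*(b) If $\dim Y_i\ge|E_i|-1$ for every $i$, the converse holds.*

**B. Arbitrary subspaces.** One may think of a subspace $V\subset R^n$ as a set of delivery schedules for one good. Then $V^N\subset(R^n)^N$ is the corresponding set for $N$ goods.

**Theorem 3.** *For subspaces $V_1,\dots,V_k$ of $R^n$, the following are equivalent:*

*(i) $(V_1^N,\dots,V_k^N)$ is coherent for every $N$;*

*(ii) it is coherent for some $N\ge k^2$;*

*(iii) $R^n$ has a basis such that each $V_j$ is spanned by a subset of the basis, and these $k$ subsets form a circular family.*

The following simple case holds in every Banach space.

**Proposition 4.1.** *The union of two chains is coherent.*

**C. Multipliers.** As in [1, §4], let $X,Y$ be Banach spaces, $A:X\to Y$ linear and continuous, $\Omega\subset X$ and $Z\subset Y$ closed and convex, and $f:X\to R$ locally Lipschitz. Put
$$\alpha(s)=\inf\{f(x):\ x\in\Omega,\ Ax\in Z+s\}.\tag{4.1}$$
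We assume that $\alpha$ is Lipschitz near $0$; a Slater-type criterion for this is [1, Proposition 4.1].

Let $\bar x$ be a solution for $s=0$. A *multiplier* at $\bar x$ is a $\zeta\in Y^*$ such that, for some $\psi\in\partial f(\bar x)$,
$$\langle\psi,x-\bar x\rangle\ge\langle\zeta,Ax-z\rangle\quad\text{for all }x\in\Omega,\ z\in Z.\tag{4.2}$$
Equivalently, $A^*\zeta\in\partial f(\bar x)+N_\Omega(\bar x)$ and $-\zeta\in N_Z(A\bar x)$. We call $\bar x$ *stable* if, whenever $s_n\to0$ and $0<\varepsilon_n\to0$, there are points $x_n\to\bar x$ which, for large $n$, are feasible and $\varepsilon_n$-optimal for $s_n$.

**Theorem 4.** *(a) At any solution, and for any chain, some multiplier prices all the members of the chain for $\alpha$.*

*(b) If neither of the closed subspaces $V,V'$ contains the other, there is a problem (4.1) with a solution at which no multiplier prices both.*

*(c) A family containing $Y$ is coherent if and only if, at every stable solution of every problem (4.1), some multiplier prices all its members.*

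**Remark.** The proof of (a) follows the minimax argument of [1, §8]. The link in (c) between $\partial\alpha(0)$ and the multipliers is of a familiar kind; see [11] and [3, §6.5].

## 5. Broken paths

Let $(V_S)$ be a finite nonempty family of closed subspaces of $Y$. A *relation* is a choice of vectors $v_S\in V_S$ with $\sum v_S=0$. Given a relation, a *path* from $0$ to $z$ is a finite, possibly empty, sequence of segments
$$[\,y_l,\ y_l+t_lv_{S_l}],\qquad y_l\in V_{S_l},\quad t_l>0 .$$
We call $S_l$ the *letter* of the segment and $t_l$ its *weight*. The path *jumps* from $0$ to the start of the first segment, from the end of each segment to the start of the next, and from the end of the last segment to $z$. Its *gap* is the sum of the lengths of these jumps. A *loop* is a path from $0$ to $0$.

**Lemma 5.1.** *Suppose that the family contains $Y$, or is of the kind in §4A. Suppose that for every relation there are loops of arbitrarily small gap in which each letter has total weight $1$. Then the family is coherent.*

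*Proof.* Let $\varphi$ have Lipschitz constant $L$ near $0$. Dilate such a loop by $\lambda$, add up the increments of $\varphi$ along its segments and jumps, divide by $\lambda$, and let $\lambda\downarrow0$. This gives
$$0\le\sum_S\varphi^\circ_{V_S}(v_S)+L\cdot\mathrm{gap}.$$
So the sublinear function $\sum\varphi^\circ_{V_S}(v_S)$ on $\prod V_S$ is nonnegative on the subspace of relations. By the Hahn–Banach theorem there are linear functionals $\zeta_S\le\varphi^\circ_{V_S}$ such that $\sum\langle\zeta_S,v_S\rangle=0$ for every relation. In particular $\zeta_S=\zeta_T$ on $V_S\cap V_T$. In either of the two cases, the $\zeta_S$ are then restrictions of one element of $Y^*$. Q.E.D.

*Proof of Proposition 4.1.* We may adjoin $Y$ to one chain and suppose both finite. Given a relation $v_1+\dots+v_a+w_1+\dots+w_b=0$, with each chain listed in increasing order, traverse $v_1,\dots,v_a,w_b,\dots,w_1$ starting from $0$. The segment $v_j$ starts at $v_1+\dots+v_{j-1}$, and the segment $w_j$ starts at $-(w_1+\dots+w_j)$. This is a loop with no gap. Q.E.D.

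Our counterexamples will be least-cost functions, like the Mañé potentials of weak KAM theory [6].

**Lemma 5.2.** *Suppose that, for some relation and some $C>0$, every loop has total weight at most $C$ times its gap. Then the family is not coherent.*

*Proof.* Let $\varphi(z)$ be the infimum of $C\cdot\mathrm{gap}-\mathrm{weight}$ over the paths from $0$ to $z$. Changing the last jump shows that $\varphi(z)\ge-C\|z\|$ and that $\varphi$ is $C$-Lipschitz. Appending a segment shows that
$$\varphi(z+tv_S)\le\varphi(z)-t\qquad(z\in V_S,\ t>0).$$
A functional pricing every $V_S$ would satisfy $\langle\zeta,v_S\rangle\le-1$ for all $S$, which is impossible since $\sum v_S=0$. Q.E.D.

Call a family $(W_S)$ in a Banach space $W$ a *retract* of $(V_S)$ if there are continuous linear maps $\sigma:W\to Y$ and $\pi:Y\to W$ with
$$\pi\sigma=\mathrm{id},\qquad\sigma W_S\subset V_S,\qquad\pi V_S\subset W_S.$$

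**Lemma 5.3.** *A retract of a coherent family is coherent.*

*Proof.* Given $\varphi$ on $W$, let $\zeta$ price every $V_S$ for $\varphi\circ\pi$. For $w\in W_S$ we have $\langle\zeta,\sigma w\rangle\le(\varphi\circ\pi)^\circ_{V_S}(\sigma w)\le\varphi^\circ_{W_S}(w)$. Q.E.D.

## 6. Two results on words

Consider a finite set of letters and a collection of distinct nonempty subsets of it, called rows. A *word* is a finite sequence of letters with positive weights. For a set $P$ of positions, $|P|$ is its total weight and $|P|_S$ is the part carried by the letter $S$.

For a row $E$, an *$E$-run* is a maximal nonempty interval of positions whose letters all lie in $E$. Runs belonging to different rows are counted separately. The *defect* of the word is
$$D=\sum_E\ \sum_{E\text{-runs }\rho}\operatorname{osc}_E(\rho),\qquad \operatorname{osc}_E(P)=\max_{S\in E}|P|_S-\min_{S\in E}|P|_S .$$

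**Lemma 6.1.** *If every component is circular, there are words of arbitrarily small defect in which each letter has total weight $1$.*

*Proof.* We use induction on the number of components. If there are none, write each letter once. Otherwise choose a component $\mathcal C$ whose largest row is as small as possible, and let $K$ be the union of its rows. We claim:
$$\text{every row }E\notin\mathcal C\text{ contains }K\text{ or is disjoint from it.}\tag{6.1}$$

Suppose that $E\subsetneq E'$ for some $E'\in\mathcal C$. A row overlapping $E$ meets $E'$, does not contain it, and does not overlap it, so it too lies strictly inside $E'$. Then the whole component of $E$ lies strictly inside $E'$, contrary to the choice of $\mathcal C$. Hence each row of $\mathcal C$ is contained in $E$ or disjoint from it. Overlapping rows meet, so they fall under the same alternative, and (6.1) follows.

By induction, take a word, of length $L$ say, in which each letter has weight $1$ and whose defect for the rows outside $\mathcal C$ is small. Replace each entry having a letter in $K$ and weight $t$ by a block of $N$ turns around the circle of $K$, every new entry having weight $t/(N|K|)$. Each letter still has total weight $1$.

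In a run of a row outside $\mathcal C$, by (6.1), this only replaces the weights of the letters of $K$ by their average. So the oscillation does not increase.

Now let $E\in\mathcal C$. If $E=K$, all its runs have oscillation $0$. If $E\ne K$, an $E$-run containing no end of a block is one passage through the arc $E$, and again has oscillation $0$. There are at most $2L$ other $E$-runs. Each meets at most two turns, and so has oscillation at most $2/N$. Take $N$ large. Q.E.D.

The converse is the main step. Lemma 5.2 requires it in the form of a linear estimate.

**Lemma 6.2.** *Suppose that the rows cover the letters and form a single component which is not circular. Then there is a constant $C$ such that every word has total weight at most $CD$.*

*Proof.* Let there be $m$ rows and $k$ letters. Put $B=m^22^{m+1}$ and $R=2m+B$.

**STEP 1.** Let $P_0$ be the set of all positions of the word. Call an $E$-run $\rho$ *complete at stage $r$* if every letter of $E$ occurs in $\rho\cap P_r$. Obtain $P_{r+1}$ from $P_r$ by removing all the runs that are not complete at stage $r$. Throughout, "run" means a run of the original word. Thus:
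$$\text{a run that meets }P_{r+1}\text{ is complete at stage }r.\tag{6.2}$$

Let $D_r$ be the sum of $\operatorname{osc}_E(\rho\cap P_r)$ over all rows and runs. An incomplete run satisfies $|\rho\cap P_r|\le k\operatorname{osc}_E(\rho\cap P_r)$, and each position lies in at most $m$ runs. Hence
$$|P_r\setminus P_{r+1}|\le kD_r,\qquad D_{r+1}\le(1+mk)D_r .$$
If $P_R$ is empty, the total weight is therefore at most $(1+mk)^RD$. We suppose that $P_R\ne\emptyset$, and construct a circular order.

**STEP 2.** Number the rows $E_1,\dots,E_m$ so that some $E_1$-run $\rho_1$ meets $P_R$ and each later row overlaps an earlier one. We choose $E_j$-runs $\rho_j$ which are complete at stage $R-j$. For $j=1$ this holds by (6.2). If $E_j$ overlaps $E_h$, with $h<j$, then $\rho_h$ contains a position of $P_{R-h}\subset P_{R-j+1}$ whose letter is in $E_j$. Let $\rho_j$ be the $E_j$-run through it.

The union $\Delta=\rho_1\cup\dots\cup\rho_m$ is an interval, and every letter occurs in $\Delta\cap P_{R-m}$.

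**STEP 3.** Fix $j$, and let $n(E,r)$ be the number of $E$-runs that meet $\rho_j\cap P_r$. This number does not increase with $r$, and $n(E_j,0)=1$. We claim that, if $E$ overlaps $E'$,
$$n(E,r+1)\le2\,n(E',r)+2 .\tag{6.3}$$

At most two of the runs counted on the left are not contained in $\rho_j$. Any other one, $\rho$, is complete at stage $r$. So it contains a position of $P_r$ with a letter in $E\cap E'$, and the $E'$-run $\rho'$ through that position is counted in $n(E',r)$. Since $\rho$ also carries a letter outside $E'$, it contains an endpoint of $\rho'$. As $E$-runs are disjoint, each $\rho'$ arises at most twice. This proves (6.3).

Every row is joined to $E_j$ by at most $m-1$ overlaps, so $n(E,m)\le2^{m+1}$ for all $E$. Summing over $E$ and $j$, at most $B$ runs meet $\Delta\cap P_m$.

Whenever $r\ge m$ and $\Delta\cap P_{r+1}\neq\Delta\cap P_r$, one of these runs meets $P_r$ but not $P_{r+1}$. Each run can do so only once. Hence there is an $r$ with $m\le r\le m+B=R-m$ such that
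$$Q:=\Delta\cap P_r=\Delta\cap P_{r+1}.$$
Every letter occurs in $Q$, and every run meeting $Q$ is complete at stage $r$.

**STEP 4.** Choose $a\le b$ in $Q$, with $b-a$ minimal, such that every letter occurs in $Q'=Q\cap[a,b]=P_r\cap[a,b]$. The letters at $a$ and at $b$ occur only once in $Q'$. List the letters in the order of their first occurrence in $Q'$, and close the list into a circle. Let $E$ be any row.

Suppose that $E$ contains the letter at $a$ or the letter at $b$. Then no position of $Q'$ with a letter in $E$ lies between two positions of $Q'$ with letters outside $E$. For the $E$-run through such a position would lie strictly between $a$ and $b$, and, being complete, would supply a second occurrence of that end letter. So the letters outside $E$ are consecutive in the list, and $E$ is an arc.

Suppose that $E$ contains neither end letter. Take the first position of $Q'$ with a letter in $E$. The $E$-run through it lies strictly between $a$ and $b$ and is complete. It therefore contains the first occurrence of every letter of $E$, and no other letter. Again $E$ is an arc.

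Thus the component is circular, a contradiction. Q.E.D.

## 7. A result on subspaces

A finite family of subspaces of a finite-dimensional space $Y$ is *distributive* if it generates a distributive lattice. This is equivalent to the existence of an *adapted basis*, that is, a basis of $Y$ such that each member is spanned by a subset of it [10, Chapter 1, §7]. Write $U_J=\bigcap_{j\in J}V_j$, with $U_\emptyset=Y$. By a theorem of Jónsson [9], the family $(V_j)$ is distributive if and only if
$$U_J\cap\sum_{j\in M}V_j=\sum_{j\in M}(U_J\cap V_j)\quad\text{for all nonempty }J,M.\tag{7.1}$$

Let $H=R^k/R(1,\dots,1)$, and let $\epsilon_j\in H$ be the image of the unit vector $e_j$. We write $e_J$ and $\epsilon_J$ for exterior products. The next lemma is close to the Koszul-complex tests for distributivity in [10] and to Goto's description of maximal Buchsbaum modules [8]. We claim no novelty for it, but give a direct proof.

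**Lemma 7.1.** *Suppose that $V_1,\dots,V_k$ is not distributive, while all its proper subfamilies are. Then, for some $q$ with $1\le q\le k-2$, it has as a retract the family*
$$W_j=\epsilon_j\wedge\Lambda^{q-1}H\ \subset\ W=\Lambda^qH,\qquad j=1,\dots,k.$$

*Proof.* **STEP 1.** Let $|J|=q\ge1$, let $\Sigma=\sum_{j\notin J}V_j$, and let $u\in U_J\cap\Sigma$. Using only the distributivity of the proper subfamilies, we construct a linear map $\sigma:\Lambda^qH\to Y$ with $\sigma(\epsilon_J)=u$ and $\sigma W_j\subset V_j$ for all $j$.

On $\bigoplus_KU_K\otimes e_K\subset Y\otimes\Lambda R^k$, let $d$ be contraction with $(1,\dots,1)$. Write $d=d'+d''$, where $d'$ removes indices in $J$ and $d''$ removes indices outside $J$. It suffices to find $c=\sum_{|K|=q}u_K\otimes e_K$ with $u_K\in U_K$, $u_J=u$ and $dc=0$. Indeed, $dc=0$ says exactly that $\sigma(\epsilon_K)=u_K$ is well defined.

Fix $J'\subsetneq J$. The terms with $K\cap J=J'$ form a complex under $d''$ which involves only a proper subfamily. In an adapted basis it is a direct sum, over the basis vectors $b\in U_{J'}$, of the exterior algebras on the sets $\{j\notin J:b\in V_j\}$. Such a summand is exact unless this set is empty. So a $d''$-cycle of this complex is a $d''$-boundary, provided its coefficient of $e_{J'}$ lies in $\Sigma$.

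Put $c_0=u\otimes e_J$, and solve $d''c_{a+1}=-d'c_a$ successively, where the terms of $c_a$ have $a$ indices outside $J$. This is possible for $a=0$ because $u\in\Sigma$. It is possible for $a\ge1$ because $d''d'c_a=-d'd''c_a=d'd'c_{a-1}=0$. As $d'c_q=0$, the sum $c=c_0+\dots+c_q$ is as required.

**STEP 2.** Take $J,M$ for which (7.1) fails. They are disjoint and $|M|\ge2$. By minimality they cover $\{1,\dots,k\}$, so $q=|J|$ lies between $1$ and $k-2$. Choose $l\in M$, and put $L=M\setminus\{l\}$ and $B=\sum_{j\in L}V_j$.

Let $u$ belong to the left side of (7.1) but not to the right. The family without $V_l$ is distributive, so the right side is $U_J\cap V_l+U_J\cap B$. It follows that $u\notin U_J\cap V_l+B$. Choose $\phi\in Y^*$ vanishing on the latter space, with $\phi(u)=1$. Then
$$\phi\in\bigcap_{j\in L}V_j^\perp\ \cap\ \sum_{j\notin L}V_j^\perp .$$

Apply Step 1 to $u$, obtaining $\sigma$. Apply it also to $\phi$ and the annihilators $V_j^\perp$, whose proper subfamilies have adapted (dual) bases. This gives $\tau:\Lambda^{k-1-q}H\to Y^*$ with $\tau(\epsilon_L)=\phi$ and $\tau(\epsilon_j\wedge\,\cdot\,)\in V_j^\perp$. Identify $\Lambda^{k-1}H$ with $R$, and define $\pi:Y\to W$ by
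$$\pi(y)\wedge w=\langle\tau(w),y\rangle\quad\text{for all }w.$$
If $y\in V_j$, then $\pi(y)\wedge\epsilon_j=0$, that is, $\pi(y)\in W_j$.

**STEP 3.** The map $\pi\sigma$ preserves each $W_j$. Hence it preserves each line $R\epsilon_K=\bigcap_{j\in K}W_j$, $|K|=q$. For $|K'|=q-1$, the only linear relation among the vectors $\epsilon_{K'}\wedge\epsilon_j$, $j\notin K'$, is that their sum vanishes. So they all have the same eigenvalue, and it follows that $\pi\sigma$ is a scalar. The scalar is nonzero, because $\pi\sigma(\epsilon_J)\wedge\epsilon_L=\phi(u)=1$. Dividing $\pi$ by it completes the proof. Q.E.D.

## 8. Proof of the abstract theorems

**Proof of Theorem 2.** (a) Take a relation $v_S=(v_{S,i})_{i\in I}$, so that $\sum_{S\in E_i}v_{S,i}=0$ for each $i$. Take a word $(S_l,t_l)$ given by Lemma 6.1.

Define $y_l\in Y_{S_l}$ as follows. For $i\in S_l$, its $i$-th component is the sum of $t_hv_{S_h,i}$ over the positions $h<l$ of the $E_i$-run containing $l$. We obtain a loop whose $i$-th component jumps only at the end of an $E_i$-run $\rho$. The size of that jump is
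$$\Big\|\sum_{S\in E_i}|\rho|_S\,v_{S,i}\Big\|\le\operatorname{osc}_{E_i}(\rho)\sum_S\|v_{S,i}\| .$$
So the gap is at most a fixed multiple of the defect, and Lemma 5.1 applies.

(b) Let $\mathcal C$ be a component that is not circular, and let $K$ be its union. For $E\in\mathcal C$, let $W^E$ be $R^E$ modulo the constants, normed by $\max-\min$. Give $W=\prod_{E\in\mathcal C}W^E$ the sum norm. For $S\in K$, let $W_S$ be the subspace where the $E$-component vanishes whenever $S\notin E$.

For each $E\in\mathcal C$ choose an index $i$ with $E_i=E$. By the dimension hypothesis, $W^E$ embeds in $Y_i$, with a continuous left inverse. Hence $(W_S)_{S\in K}$ is a retract of $(Y_S)_{S\in K}$.

Let the $E$-component of $v_S$ be the class of the unit vector $e_S$ if $S\in E$, and $0$ otherwise. This is a relation. The letters and weights of any loop form a word. Let $\rho$ be one of its $E$-runs. The $E$-component of the loop is zero before the jump into $\rho$ and after the jump out of it, and the segments of $\rho$ change it by a vector of norm $\operatorname{osc}_E(\rho)$. So the $E$-components of the jumps into, within and out of $\rho$ have total length at least $\operatorname{osc}_E(\rho)$.

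Different $E$-runs use different jumps. Summing, the defect is at most the gap. By Lemmas 6.2 and 5.2, $(W_S)$ is not coherent, and by Lemma 5.3 neither is $(Y_S)$. Q.E.D.

**Proof of Theorem 3.** Theorem 2(a) shows that (iii) implies (i), and (i) implies (ii). Assume (ii). If the family is distributive, Theorem 2(b), applied in an adapted basis, gives (iii).

Otherwise pass to a minimal nondistributive subfamily, whose size we again call $k$. By Lemmas 7.1 and 5.3, the family $(W_j^N)$ is coherent, and so is its retract $(W_j^{N'})$ for each $N'\le N$. We rule this out in three cases.

*Case $q=1$.* The $W_j$ are $k\ge3$ distinct lines $R\epsilon_j$, with $\sum\epsilon_j=0$. The function $\varphi(t\epsilon_j)=t$ is Lipschitz on their union, and so has a Lipschitz extension to $H$. A common price would take the value $1$ at every $\epsilon_j$, which is impossible.

*Case $2\le q\le k-3$.* Discard $W_k$. The vectors $\epsilon_K$, with $K\subset\{1,\dots,k-1\}$ and $|K|=q$, form an adapted basis. The rows are all the $q$-element subsets of $k-1$ letters, and they form one component. It is not circular, since a circle of $k-1$ letters has only $k-1<\binom{k-1}{q}$ arcs of length $q$. This contradicts Theorem 2(b).

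*Case $q=k-2\ge2$.* The map $w\mapsto(w\wedge\epsilon_j)_j$ identifies $W$ with $\{y\in R^k:\sum y_j=0\}$, and $W_j$ with the part where $y_j=0$. Let $\mathcal M$ be the space of $k\times k$ matrices with zero diagonal and zero row and column sums. Since $\dim\mathcal M\le N$, it suffices to treat the subspaces $\{y_j=0\}$ of
$$\{y\in(\mathcal M^*)^k:\ \textstyle\sum y_j=0\}.$$

Let $a_{jS}\in\mathcal M^*$ be evaluation at the entry $(j,S)$. The vectors $v_S=(a_{jS})_j$ form a relation. We note two facts.

(F1) If $\sum_{S\ne j}n_Sa_{jS}=0$, then the $n_S$, $S\neq j$, are all equal. To compare $n_S$ and $n_T$, evaluate on $(e_j-e_h)(e_S-e_T)^{\mathsf T}$, where $h\notin\{j,S,T\}$.

(F2) For every linear order $\prec$ on $\{1,\dots,k-1\}$, the sum of $a_{jS}$ over the pairs $S\prec j$ is nonzero. Indeed, take $S\prec T\prec T'$. The sum takes the value $-1$ on the skew matrix supported on these three indices with entries $1$ at $(S,T)$, $(T,T')$ and $(T',S)$.

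In a loop, consider a maximal stretch of segments without the letter $k$. Let $\eta$ be the total length of the jumps into, within and out of it. The first of these jumps starts at a point $b$ with $b_k=0$, and the last ends at a point with zero $k$-th component. Constants in $O(\eta)$ will depend only on $k$ and the chosen norm.

By (F1) with $j=k$, each letter other than $k$ has weight $t+O(\eta)$ in the stretch, where $t$ is the least of these weights. We show that $t=O(\eta)$. We may suppose that $t>0$, and we order the letters $1,\dots,k-1$ by first occurrence in the stretch.

The $j$-th component vanishes on all $j$-segments, and between the first and the last of them the letter $k$ has weight $0$. So, by (F1), every letter $S\neq j$ has weight $O(\eta)$ between them. If $S\prec j$ and the last $S$ comes after the last $j$, then all the $j$-segments lie between two $S$-segments, and $t=O(\eta)$.

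If this never happens, then before the first $j$-segment each $S\prec j$ has acquired weight $t+O(\eta)$, and the other letters have not occurred. At that moment the $j$-th component gives
$$0=b_j+t\sum_{S\prec j}a_{jS}+O(\eta).$$
Sum over $j<k$. Since $\sum_{j<k}b_j=0$, (F2) yields $t=O(\eta)$.

Adding over the stretches, the total weight of the letters other than $k$ is at most a constant times the gap. By symmetry the same holds for the letter $k$. Lemma 5.2 now gives the contradiction. Q.E.D.

**Proof of Theorem 4.** (a) The multipliers lying in $\partial\alpha(0)$ form a weak* compact set. So it suffices to treat a finite chain $V_1\subset\dots\subset V_k=Y$. Put
$$Q(s)=\inf\Big\{\sum_j\alpha^\circ_{V_j}(v_j):\ v_j\in V_j,\ \sum_jv_j=s\Big\}.$$
If $\sum v_j=-s$, we can pass from $\lambda s$ to $0$ through the points $-\lambda(v_1+\dots+v_j)\in V_j$. Telescoping gives
$$\limsup_{\lambda\downarrow0}\ [\alpha(0)-\alpha(\lambda s)]/\lambda\le Q(-s).\tag{8.1}$$
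Hence $Q$ is sublinear, and $|Q(s)|\le L\|s\|$ for a Lipschitz constant $L$ of $\alpha$. It is thus the support function of a nonempty weak* compact convex set $C$, whose elements price every $V_j$.

Let $x\in\Omega$, $z\in Z$ and $s=Ax-z$. For $0<\lambda<1$, the point $\bar x+\lambda(x-\bar x)$ is feasible for $\lambda s$. Therefore, by (8.1),
$$0\le f^\circ(\bar x;x-\bar x)+Q(z-Ax)=\max_{\psi\in\partial f(\bar x),\ \zeta\in C}\big\{\langle\psi,x-\bar x\rangle+\langle\zeta,z-Ax\rangle\big\}.$$
The expression in braces is affine in $(x,z)$, and affine and weak* continuous in $(\psi,\zeta)$. By the minimax theorem [5], one pair $(\psi,\zeta)$ makes it nonnegative for all $(x,z)$. This is (4.2).

(b) Choose $\ell\in Y^*$ vanishing on $V'$ but not on $V$, and $\ell'$ vanishing on $V$ but not on $V'$. Minimize $\tau\max(\ell(y),\ell'(y))$ over $(y,\tau)\in Y\times[0,1]$, subject to $y=s$. The value
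$$\alpha(s)=\min\{0,\max(\ell(s),\ell'(s))\}$$
vanishes on $V$ and on $V'$. At the solution $(0,1)$ the multipliers are convex combinations of $\ell$ and $\ell'$, and none of these vanishes on both subspaces.

(c) We show that at a stable solution every $\zeta\in\partial\alpha(0)$ is a multiplier. This gives the "only if" part. Let $x,z,s$ be as in (a). Choose $s_n\to0$ and $\lambda_n\downarrow0$ realizing $\alpha_Y^\circ(s)$, and choose $x_n\to\bar x$ which are $\lambda_n^2$-optimal for $s_n$. The point $x_n+\lambda_n(x-x_n)$ is feasible for $(1-\lambda_n)s_n+\lambda_ns$. Hence
$$\alpha(s_n+\lambda_ns)-\alpha(s_n)\le f(x_n+\lambda_n(x-x_n))-f(x_n)+L\lambda_n\|s_n\|+\lambda_n^2 .$$
It follows that $\langle\zeta,Ax-z\rangle\le f^\circ(\bar x;x-\bar x)$, and the minimax theorem again gives (4.2).

For the "if" part, any $\varphi$ agrees near $0$ with a globally Lipschitz function. That function is the value of the problem of minimizing it subject to $x=s$, and the solution of this problem is stable. Q.E.D.

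## 9. Some small families

**Three perturbations.** Let $I=\{1,2,3\}$, with nonzero spaces of any dimensions. Each of the circular orders
$$123,\ 12,\ 1,\ 13,\ 3,\ 23\qquad\text{and}\qquad 1,\ 12,\ 2,\ 23,\ 3,\ 13$$
makes every row an arc. The median shows, as in §2, that the groups $1,2,3,123$ are not coherent. So a family is coherent if and only if it omits at least one of these four groups.

**The largest families.** A circular family of distinct nonempty groups in $m$ indices has at most $2m$ members. To see this, choose $\mathcal C$ and $K$ as in (6.1). The groups in $K$ are distinguished only by the $|\mathcal C|$ arcs of $\mathcal C$, so there are at most $2|\mathcal C|$ of them. The other groups are distinguished by the remaining rows, and we use induction.

For $m\ge3$ the bound is attained by the complements of
$$\emptyset,\ \{1\},\ \{1,2\},\ \{2\},\ \{2,3\},\ \dots,\ \{m\}.$$
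With four infinite-dimensional perturbations, then, eight of the fifteen shadow price relations can be guaranteed at once, and nine cannot.

**The role of dimension.** Let $I=\{0,1,2,3\}$, with nonzero spaces, and take the six groups $\{j\}$ and $\{0,j\}$, $j=1,2,3$. The rows form one component. It is not circular, because the middle group of the arc $E_0$ cannot be next to its singleton. By Theorem 2(b), the family is not coherent when $\dim Y_0\ge2$.

Now let $Y_0=R$, and fix $\varphi$. Let $P_j$ be the set of $0$-components of the functionals that price both $Y_{\{j\}}$ and $Y_{\{0,j\}}$. This is a compact interval. By Proposition 4.1 the three intervals meet pairwise, so they have a common point. Combining the corresponding $j$-components gives a price for all six groups. The family is therefore coherent when $\dim Y_0=1$, and the bound in Theorem 2(b) is exact in this example.
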